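\documentclass[10pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newenvironment{proofs}{\par{\it\textbf{Proof}:\quad}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Convergence of Discrete Schemes for the Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion function of a continuous source is usually computed with the reproduction restricted to a finite grid. Chen, Wu, Zhang, Wu and Wu showed that, as the grid is refined, the values of the discrete solutions tend to the continuous optimum and their limit points are optimal, both for a fixed multiplier and for a prescribed distortion. We give a short proof of both statements from two elementary facts: the objective is jointly continuous, and the discrete multipliers are bounded unless all the discrete values vanish. The proof needs fewer hypotheses than the original. The distortion must be nonnegative and continuous in the reproduction, and its maximum over each bounded set of reproductions must be integrable. As in the original, the statement for a prescribed distortion presupposes that the discrete problems have solutions. We verify this for fine grids at every level above the minimum distortion.
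\end{abstract}

\section{Introduction}
The rate-distortion (RD) function, introduced by Shannon \cite{shannon}, is the least rate at which a source can be described within a given average distortion. On general alphabets it can be expressed as an optimization over the reproduction distribution and one scalar multiplier \cite{berger,csiszar}. On finite alphabets this optimization is carried out by the Blahut-Arimoto (BA) algorithm \cite{blahut,arimoto} when the multiplier is fixed, and by the constrained BA algorithm \cite{cba} when the distortion is prescribed.

A continuous alphabet must be replaced by a grid before either algorithm can run. Chen, Wu, Zhang, Wu and Wu \cite[Theorems 1 and 2]{chen} justified this step for the reproduction alphabet. In both formulations the discrete values converge, and limit points of discrete solutions solve the continuous problem. Their proof rounds an optimal distribution to the grid, truncates the source space and derives uniform estimates. For a prescribed distortion it also shows that the best multiplier for the rounded distribution converges. That step takes several pages, because it passes to the limit in a first-order condition involving a ratio of integrals.

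In this paper we prove both theorems without that step. It is enough to know that the discrete multipliers are \emph{bounded}, since one chain of inequalities then shows that each of their limits is optimal. By concavity, a bound follows from a single point at which the objective is negative, and any one discrete problem with a positive value supplies such a point. The remaining analysis is the joint continuity of the objective, which follows from dominated convergence.

The argument assumes that the distortion is nonnegative, is continuous in the reproduction, and satisfies the integrability condition of \cite{chen}. It does without the two uniform continuity assumptions of \cite{chen}, the existence of a continuous optimizer and the saddle-point property. It also covers the degenerate cases set aside there. One point of wording needs care. Theorem~1 of \cite{chen} calls the set of limit points ``the solution set'', while its proof shows that every limit point is a solution. We prove this same inclusion, and show by an example that equality can fail.

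Several ingredients come from earlier work. Comparing a discrete optimum with a rounded distribution is the starting point of \cite{chen}, and is the usual recovery-sequence argument of $\Gamma$-convergence \cite{braides}. Bounding multipliers by a strictly feasible point is the classical use of Slater's condition \cite{hul}, and convexity of the log-moment generating function is a standard tool in RD theory \cite{dembo}. Our contribution is to combine these so that the analysis of the first-order condition disappears, and to extract the strictly feasible point from the discrete problem itself.

Finite reproduction alphabets were studied earlier by Finamore and Pearlman \cite{finamore}. For squared error and freely placed nodes, Wang and G\"und\"uz \cite[Appendix C]{wang} record a short proof of value convergence by clipping, quantization and data processing. In the same setting, Yang, Eckstein, Nutz and Mandt \cite[Proposition 4.3]{yang} obtain a rate for sub-Gaussian sources. These two results concern optimal values under squared error. We know of no proof of the full statement other than that of \cite{chen}.

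Section II sets up the problems, and Section III contains the whole proof of the convergence theorems. Section IV deduces an error bound for Lipschitz distortions on a cube. Section V discusses the existence of solutions and limit points, and Section VI concludes.

\section{Preliminaries}

\subsection{The Continuous RD Problem}
Let $p$ be a probability distribution on a Euclidean space $\cX$. The reproduction space is $\cY=\R^d$. Sections II and III apply without change to $\cY=[-M,M]^d$, which we use in Section IV. Fix a Borel distortion measure $\rho:\cX\times\cY\to[0,\infty)$ and a level $D\geq0$. Let $W$ be the set of probability measures on $\cY$, with the topology of weak convergence. For $r\in W$ and $\beta\geq0$, put
\begin{equation*}
F(r,\beta)=-\int\log\bigg[\int e^{-\beta\rho(x,y)}\,dr(y)\bigg]dp(x)-\beta D .
\end{equation*}
The problem with a prescribed distortion is
\begin{equation}\label{RD1}
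F^*=\sup_{\beta\geq0}\phi(\beta),\qquad \phi(\beta)=\inf_{r\in W}F(r,\beta).
\end{equation}
A pair $(r,\beta)$ solves it if $F(r,\beta)=\phi(\beta)=F^*$. The problem with a fixed multiplier $\beta\geq 0$ is
\begin{equation}\label{RD}
f^*=\inf_{r\in W}f(r),\qquad f(r)=F(r,\beta)+\beta D\geq0 .
\end{equation}

\subsection{The Discrete RD Problems}
Let $\|\cdot\|$ be the maximum norm. Let $\cY_n\subset\cY$ be nonempty finite sets, indexed by an infinite set of positive integers, such that
\begin{equation}\label{dense}
\min_{z\in\cY_n}\|y-z\|\to0\qquad\text{for every }y\in\cY .
\end{equation}
The grids of \cite{chen}, which cover $[-n^{1/(2d)},n^{1/(2d)}]^d$ with step $2n^{-1/(2d)}$, have this property. Let $W_n\subset W$ be the compact simplex of distributions on $\cY_n$. The discrete version of \eqref{RD} is
\begin{equation}\label{RDd}
\min_{r\in W_n}f(r),
\end{equation}
and that of \eqref{RD1} is
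\begin{equation}\label{RD1d}
F_n=\sup_{\beta\geq0}\phi_n(\beta),\qquad \phi_n(\beta)=\min_{r\in W_n}F(r,\beta).
\end{equation}
A pair $(r^n,\beta^n)\in W_n\times[0,\infty)$ solves \eqref{RD1d} if $F(r^n,\beta^n)=\phi_n(\beta^n)=F_n$. Since $F(\cdot,0)=0$ and $W_n\subset W$,
\begin{equation}\label{order}
0\leq F^*\leq F_n .
\end{equation}

\subsection{Notation and Facts from Analysis}
A limit point of a sequence means the limit of a subsequence. This includes every limit point in the sense of \cite{chen}. We use two textbook properties of a weakly convergent sequence $r_k\to r$ \cite[Theorems 2.1 and 2.8]{billingsley}.
\begin{itemize}
\item[(a)] For every open set $U$, $\liminf_k r_k(U)\geq r(U)$.
\item[(b)] If $\beta_k\to\beta$ in $[0,\infty)$, then $r_k\otimes\delta_{\beta_k}\to r\otimes\delta_\beta$. That is, $\int\psi(y,\beta_k)\,dr_k(y)\to\int\psi(y,\beta)\,dr(y)$ for every bounded continuous $\psi$ on $\cY\times[0,\infty)$.
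\end{itemize}
Let $Q_ny$ be the node of $\cY_n$ nearest to $y$, with ties broken by a fixed ordering of the nodes. Let $Q_nr\in W_n$ be the image of $r$ under this map. By \eqref{dense} and bounded convergence, $\int\psi(Q_ny)\,dr(y)\to\int\psi\,dr$ for every bounded continuous $\psi$ on $\cY$. Hence
\begin{equation}\label{round}
Q_nr\to r\qquad\text{for every }r\in W .
\end{equation}

\section{Convergence of the Discrete Schemes}
We make two assumptions:
\begin{subequations}\label{assump}
\begin{align}
&\rho(x,\cdot)\text{ is continuous for every }x,\label{assump_a}\\
&g_A(x)=\max_{y\in\cY,\ \|y\|\leq A}\rho(x,y)\ \text{ is $p$-integrable for every }A>0.\label{assump_b}
\end{align}
\end{subequations}
The second is Assumption (5b) of \cite{chen}. The first follows from Assumption (5a) there, which requires $e^{-\beta\rho(x,\cdot)}$ to be uniformly continuous, uniformly in $x$, for each $\beta>0$.

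\begin{lemma}\label{cont}
Under Assumptions \eqref{assump}, $F$ is finite and jointly continuous on $W\times[0,\infty)$.
\end{lemma}
\begin{proofs}
Let $(r_k,\beta_k)\to(r,\beta)$. For each $x$, the function $(y,t)\mapsto e^{-t\rho(x,y)}$ is bounded and continuous on $\cY\times[0,\infty)$, so (b) gives
\begin{equation*}
Z_k(x):=\int e^{-\beta_k\rho(x,y)}\,dr_k(y)\ \to\ \int e^{-\beta\rho(x,y)}\,dr(y)>0 .
\end{equation*}
Choose $A$ with $r(\|y\|<A)>1/2$. For large $k$ we have $\beta_k\leq\beta+1$ and, by (a), $r_k(\|y\|<A)>1/2$. Then
\begin{equation*}
0\leq-\log Z_k(x)\leq\log2+(\beta+1)g_A(x)\qquad\text{for all }x .
\end{equation*}
By dominated convergence, $F(r,\beta)$ is finite and $F(r_k,\beta_k)\to F(r,\beta)$.
\end{proofs}

In particular, the minima over $W_n$ in \eqref{RDd} and \eqref{RD1d} are attained.

\begin{theorem}\label{thm1}
Under Assumptions \eqref{assump}, let $r^n$ solve \eqref{RDd} for each $n$. Then $f(r^n)\to f^*$, and every limit point of $\{r^n\}$ solves \eqref{RD}.
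\end{theorem}
\begin{proofs}
For every $r\in W$, \eqref{round} and Lemma \ref{cont} give
\begin{equation*}
f^*\leq f(r^n)\leq f(Q_nr)\to f(r).
\end{equation*}
Taking the infimum over $r$ shows that $f(r^n)\to f^*$. By continuity, $f$ equals $f^*$ at every limit point.
\end{proofs}

To use the same comparison for a prescribed distortion, we must keep the multipliers from escaping to infinity.

\begin{lemma}\label{bound}
Under Assumptions \eqref{assump}, let $(r^n,\beta^n)$ solve \eqref{RD1d} for each $n$. Then $F_n=0$ for all $n$, or $\{\beta^n\}$ is bounded.
\end{lemma}
\begin{proofs}
For a finitely supported $s\in W$, the function $F(s,\cdot)$ vanishes at $0$ and is either linear or strictly concave. Indeed, the second derivative of $\beta\mapsto-\log\sum_y s(y)e^{-\beta\rho(x,y)}$ is minus the variance of $\rho(x,\cdot)$ under weights proportional to $s(y)e^{-\beta\rho(x,y)}$. So this integrand is linear if $\rho(x,\cdot)$ is constant on the support of $s$, and strictly concave otherwise. Its integral is linear if the first case holds for $p$-almost every $x$, and strictly concave otherwise.

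Suppose that $F_m>0$ for some $m$, and let $s$ minimize $F(\cdot,\beta^m+1)$ over $W_m$. Then
\begin{equation*}
F(s,\beta^m+1)=\phi_m(\beta^m+1)\leq F_m\leq F(s,\beta^m).
\end{equation*}
Thus $F(s,\cdot)$ is zero at $0$, positive at $\beta^m$, and no larger at $\beta^m+1$. It is therefore not linear, so it is strictly concave. Its chord over $[\beta^m+1,\beta^m+2]$ then has negative slope, and hence $F(s,B)<0$ for some $B>0$.

By \eqref{round} and Lemma \ref{cont}, $F(Q_ns,B)<0$ for all large $n$. On the other hand, the concave function $F(Q_ns,\cdot)$ is zero at $0$ and at least $F_n\geq0$ at $\beta^n$, so it is nonnegative on $[0,\beta^n]$. Therefore $\beta^n<B$ for all large $n$.
\end{proofs}

\begin{theorem}\label{thm2}
Under Assumptions \eqref{assump}, let $(r^n,\beta^n)$ solve \eqref{RD1d} for each $n$. Then $F(r^n,\beta^n)\to F^*$, and every limit point of $\{(r^n,\beta^n)\}$ solves \eqref{RD1}.
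\end{theorem}
\begin{proofs}
Consider any subsequence along which $\beta^n$ has a finite limit $\tilde\beta$. Along it, for every $r\in W$, \eqref{order}, \eqref{round} and Lemma \ref{cont} give
\begin{equation*}
F^*\leq F_n\leq F(Q_nr,\beta^n)\to F(r,\tilde\beta).
\end{equation*}
The infimum of the right side over $r$ is $\phi(\tilde\beta)\leq F^*$. Hence, along this subsequence,
\begin{equation}\label{sub}
F_n\to F^*=\phi(\tilde\beta).
\end{equation}
If also $r^n\to\tilde r$ along it, then $F(\tilde r,\tilde\beta)=\lim F_n=\phi(\tilde\beta)=F^*$ by Lemma \ref{cont}. So every limit point solves \eqref{RD1}.

If $\{\beta^n\}$ is bounded, every subsequence has a further subsequence satisfying \eqref{sub}, so the whole sequence $F_n=F(r^n,\beta^n)$ tends to $F^*$. Otherwise $F_n=0$ for all $n$ by Lemma \ref{bound}, and $F^*=0$ by \eqref{order}.
\end{proofs}

Theorem \ref{thm2} also holds if ``solution'' is read as ``saddle point''. The additional inequality $F(r^n,\beta)\leq F(r^n,\beta^n)$ passes to the limit for each $\beta\geq 0$ by Lemma \ref{cont}.

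\section{Convergence Rate}
Lemma \ref{bound} also gives first-order error bounds like those of \cite[Theorems 3 and 5]{chen}, again without comparing multipliers.

\begin{theorem}\label{thm3}
Let $\cY=[-M,M]^d$ be divided into $n$ cubes of side $h=2M/n^{1/d}$, and let $\cY_n$ be the set of their centers. Assume \eqref{assump}, and suppose that $\rho(x,\cdot)$ is $K$-Lipschitz on $\cY$ for $p$-almost every $x$. Then solutions $r^n$ of \eqref{RDd} satisfy
\begin{equation*}
0\leq f(r^n)-f^*\leq\beta Kh/2 .
\end{equation*}
If \eqref{RD1d} has a solution for each $n$, then $0\leq F_n-F^*\leq Ch$ with $C$ independent of $n$.
\end{theorem}
\begin{proofs}
For almost every $x$ and all $y$ we have $\rho(x,Q_ny)\leq\rho(x,y)+Kh/2$. Hence $F(Q_nr,\beta)\leq F(r,\beta)+\beta Kh/2$, and taking the infimum over $r$ gives
\begin{equation*}
0\leq\phi_n(\beta)-\phi(\beta)\leq\beta Kh/2 .
\end{equation*}
This is the first claim. It also gives $0\leq F_n-F^*\leq\phi_n(\beta^n)-\phi(\beta^n)\leq\beta^nKh/2$. By Lemma \ref{bound} and \eqref{order}, either $\{\beta^n\}$ is bounded or $F_n=F^*=0$ for all $n$.
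\end{proofs}

Suppose that $p$ is supported in $[-M,M]^d$ and that $\rho$ is a nondecreasing function of the quantities $|x_i-y_i|$, as for absolute and squared error. Clipping $y$ to the cube then cannot increase $\rho$. In this case $f^*$ and $F^*$ in Theorem \ref{thm3} are also the optimal values for $\cY=\R^d$.

\section{Solutions and Limit Points}
This section explains the scope of Theorems \ref{thm1} and \ref{thm2} and is not used in their proofs. We take $\cY=\R^d$ and assume \eqref{assump}.

\subsection{Existence of Discrete Solutions}
Problem \eqref{RD1d} has a solution for all large $n$ whenever
\begin{equation*}
D>D_{\min}:=\int\inf_y\rho(x,y)\,dp(x).
\end{equation*}
For absolute and squared error this means every $D>0$. To see it, put $\rho_n(x)=\min_{y\in\cY_n}\rho(x,y)$. By \eqref{dense} and \eqref{assump_a}, $\rho_n(x)\to\inf_y\rho(x,y)$. Also $\rho_n\leq g_A$ for any $A>\sup_n\|Q_n0\|$. So $\int\rho_n\,dp<D$ for large $n$. For such $n$, the uniform distribution on $\cY_n$ gives
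\begin{equation*}
\phi_n(\beta)\leq\log|\cY_n|+\beta\bigg(\int\rho_n\,dp-D\bigg)\to-\infty\qquad(\beta\to\infty).
\end{equation*}
As an infimum of continuous functions, $\phi_n$ is upper semicontinuous. It therefore attains its supremum.

\subsection{A Solution That Is Not a Limit Point}
Take $d=1$, any source, $\beta>0$ and the grids of \cite{chen}. Let $\rho(x,y)$ be the distance from $y$ to $S=[-1,1]\cup\{\pi\}$. This function is $1$-Lipschitz in $y$ and independent of $x$, so it satisfies all the assumptions of \cite[Section III]{chen}. We have $f(r)\geq0$, with equality exactly when $r(S)=1$. In particular, $\delta_\pi$ solves \eqref{RD}.

The nodes are algebraic numbers, so $\pi$ is never a node, while $[-1,1]$ contains a node for all large $n$. For such $n$ every discrete solution is supported in $[-1,1]$. Thus $\delta_\pi$ is not a limit point for any choice of discrete solutions, and the inclusion in Theorem \ref{thm1} cannot be replaced by equality.

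\subsection{Two Converse Statements}
Equality does hold if a vanishing error is allowed. The solutions of \eqref{RD} are exactly the limits of sequences $s^n\in W_n$ with $f(s^n)-\min_{W_n}f\to0$. Indeed, such a limit is optimal by Lemma \ref{cont} and Theorem \ref{thm1}, and a solution $r^*$ is the limit of $s^n=Q_nr^*$, which is such a sequence.

For exact discrete solutions, equality holds when the distortion is coercive and the optimizer is unique. Compactness results of this kind go back to Csisz\'ar \cite{csiszar}; see \cite[Corollary 1]{mao} for powers of a norm and \cite{zou} for recent existence theorems.

\begin{proposition}
Assume \eqref{assump}, let $\beta>0$, and suppose that $\rho(x,y)\to\infty$ as $\|y\|\to\infty$ for every $x$. If $r^n$ solves \eqref{RDd} for each $n$, then every subsequence of $\{r^n\}$ has a limit point in $W$. In particular, \eqref{RD} has a solution, and if it is unique then $r^n$ converges to it.
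\end{proposition}
\begin{proofs}
By Helly's selection theorem, every subsequence has a further subsequence converging vaguely to a measure $\mu$ of mass $c\leq1$. The function $e^{-\beta\rho(x,\cdot)}$ is continuous and vanishes at infinity, so its integrals converge along this subsequence. Define $f(\mu)$ by the same formula as for probability measures. Fatou's lemma and Theorem \ref{thm1} give $f(\mu)\leq f^*<\infty$. Hence $c>0$, and
\begin{equation*}
f^*\leq f(\mu/c)=f(\mu)+\log c\leq f^*+\log c .
\end{equation*}
So $c=1$ and the convergence is weak. The last assertion follows from Theorem \ref{thm1}.
\end{proofs}

\section{Conclusion}
Under Assumptions \eqref{assump}, the convergence theorems of \cite{chen} follow from the joint continuity of the objective and a concavity bound on the discrete multipliers. The proof uses the grids only through \eqref{dense}, so it applies equally to non-uniform grids. For Lipschitz distortions and uniform grids on a cube, the same bound gives an error of the order of the step size.

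\end{document}
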